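# Nonintersecting Brownian Interfaces, Wishart Matrices and the Peierls Instability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of two results of Nadal and Majumdar on $N$ nonintersecting periodic interfaces above a wall, in the potential $b^2h^2/2+\alpha(\alpha-1)/(2h^2)$ with fixed $b>0$ and $\alpha>1$. The first is that, for interfaces of infinite length, the rescaled squared heights follow the complex Wishart law. One explicit eigenfunction suffices to prove it. The second is that, under this law and as $N\to\infty$, the large deviation function of the center of mass is smooth but not analytic at its minimum. Here we replace the Coulomb gas and its singular integral equation by a maximization over two real numbers, in which the transition appears as the Peierls dimerization of a bidiagonal matrix. We obtain the large deviation function in closed parametric form on both sides. We confirm the published exponential scale of the singularity and correct its prefactor, including the sign.

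## I. INTRODUCTION

Elastic lines that fluctuate in a plane without crossing go back to de Gennes' model of fibrous matter [1] and to Fisher's vicious walkers [2]. Their positions on a transverse cut repel each other like the eigenvalues of a random matrix. Nadal and Majumdar [3] found a model in which this matrix is a Wishart matrix. Recall that if $X$ is an $M\times N$ standard complex Gaussian matrix with $M\ge N$, the eigenvalues of $X^\dagger X$ have a density proportional to

$$e^{-\sum_k\lambda_k}\prod_k\lambda_k^{\nu}\prod_{i<j}(\lambda_i-\lambda_j)^2,\qquad \nu=M-N. \tag{1}$$

This formula defines a probability law for every real $\nu>-1$.

The model of Ref. [3] has $N$ periodic interfaces of length $L$ above a hard wall, each in the potential

$$V(h)=\frac{b^2h^2}{2}+\frac{\alpha(\alpha-1)}{2h^2},\qquad b>0,\quad \alpha>1. \tag{2}$$

The law (1) is obtained there by passing to free fermions, solving the one-particle problem with Laguerre polynomials, and evaluating a Slater determinant (see also the review [4]). The average density and the extreme heights then follow from the theory of Wishart matrices, and we do not return to them.

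The harder part of Ref. [3] concerns the center of mass $G_N=(h_1+\dots+h_N)/N$, whose large deviation function has an essential singularity. The derivation uses a Coulomb gas saddle point, Tricomi's inversion formula, elliptic integrals of all three kinds, and a long expansion of a singular double integral. Later treatments of this transition and its variants [5, 6] also solve a singular integral equation for a charge density. A thermodynamic identity [7] shortens the evaluation of the energy, but the integral equation remains.

Our proofs use neither the fermionic spectrum nor a charge density. For the Wishart law we check one positive eigenfunction and apply the standard ground state argument, familiar from Sutherland's work [8] and used for ordered walks in Ref. [9]. We claim no novelty for that method.

For the center of mass we note that $NG_N$ is the trace norm of the bidiagonal matrix of Dumitriu and Edelman [10], whose entries are independent. Following the idea of local minimizers of Krishnapur, Rider and Virág [11] (see Ref. [12] for bidiagonal matrices), we replace short pieces of this matrix by rings. Their convexity argument covers only one side of the transition. On the other side we use the averaging argument of Kennedy and Lieb [13] for the Peierls instability. In both cases only two variables remain.

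We prove the following, with $b$ and $\alpha$ fixed as in Eq. (2).

• **Theorem 1 (Wishart law).** For every $N$, the joint density of the heights $0<h_1<\dots<h_N$ at a given point converges as $L\to\infty$, pointwise and in $L^1$, to

$$P(h)\propto e^{-b\sum_kh_k^2}\prod_kh_k^{2\alpha}\prod_{i<j}(h_j^2-h_i^2)^2. \tag{3}$$

Thus the variables $\lambda_k=bh_k^2$ follow the law (1) with $\nu=\alpha-1/2$.

• **Theorem 2 (center of mass).** Let the heights have the law (3), and take $b=1$ (in general, replace $G_N$ and $s$ by $\sqrt b\,G_N$ and $\sqrt b\,s$). For every $s>0$ the density of $G_N$ satisfies

$$\lim_{N\to\infty}-N^{-2}\ln P\big(G_N=s\sqrt N\big)=\Phi(s). \tag{4}$$

Put $\mu=8/(3\pi)$, and define an analytic function on $s>0$ by

$$\Phi^-(s)=\frac{z^4-1}{2}-2\ln z,\qquad\text{where } z>0 \text{ solves } s=\frac{2z(z^2+3)}{3\pi}. \tag{5}$$

(a) $\Phi=\Phi^-$ for $s\le\mu$. Moreover, $\Phi(s)\sim-2\ln s$ as $s\to0$ and $\Phi(s)\sim s^2$ as $s\to\infty$.

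(b) $\Phi$ is strictly convex and infinitely differentiable on $(0,\infty)$, and analytic away from $\mu$. Its minimum is $\Phi(\mu)=0$, and $\Phi''(\mu)=\pi^2/2$.

(c) $\Phi$ is not analytic at $\mu$. As $\epsilon\to0^+$,

$$\Phi(\mu+\epsilon)-\Phi^-(\mu+\epsilon)\sim2\pi^2e^{-4}\,\epsilon^2\,e^{-8/(\pi\epsilon)}. \tag{6}$$

(d) $\langle G_N\rangle\sim\mu\sqrt N$ and $\mathrm{Var}(G_N)\sim2/(\pi^2N)$.

Throughout, $\sim$ means that the ratio tends to one. Equation (5) is the formula of Ref. [3], whose band edge is $L(s)=4z^2$. Equation (6) has the same exponential as in Ref. [3], but the prefactor printed there, $-16\pi e^{-4}\epsilon$, is incorrect. We explain the discrepancy in Sec. III C.

Section II defines the model and proves Theorem 1. Section III determines $\Phi$ and its singularity, and Sec. IV concludes. Appendix A passes from probabilities to densities, and Appendix B proves part (d).

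## II. THE MODEL

### A. $N$ interfaces

The heights form a path $h(x)$ in $\Omega=\{0<h_1<\dots<h_N\}$, with energy $\int_0^L[\frac12|dh/dx|^2+U(h)]\,dx$, where $U(h)=\sum_iV(h_i)$. The total Boltzmann weight of the paths from $h$ to $h'$ is

$$K_L(h,h')=\frac{e^{-|h-h'|^2/2L}}{(2\pi L)^{N/2}}\Big\langle e^{-\int_0^LU(h(x))\,dx}\;\mathbf 1_{\{h(x)\in\Omega\text{ for all }x\}}\Big\rangle, \tag{7}$$

where the average is over Brownian bridges from $h$ to $h'$. These kernels are symmetric and strictly positive, and they form a semigroup by the Markov property. For periodic boundary conditions the heights at any fixed point have the density

$$P_L(h)=K_L(h,h)/Z_L,\qquad Z_L=\int_\Omega K_L(h,h)\,dh.$$

The normalization is finite. Write a closed path as $h+\omega(x)$, and let $\bar\omega$ be the mean of $\omega$ over $[0,L]$. Then $\int_0^LU\ge\frac12b^2L|h+\bar\omega|^2$, and integrating over $h\in\mathbb R^N$ gives $Z_L\le(bL)^{-N}$. Since $\iint K_L^2=Z_{2L}$, each $K_L$ is a compact operator on $L^2(\Omega)$.

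### B. A positive eigenfunction

Let $H=-\frac12\Delta+U$ and

$$\phi=\prod_ih_i^\alpha e^{-bh_i^2/2},\qquad D=\prod_{i<j}(h_j^2-h_i^2).$$

Direct differentiation gives $H\phi=Nb(\alpha+\frac12)\phi$. Both $\Delta D$ and $\sum_ih_i^{-1}\partial_iD$ vanish, being antisymmetric polynomials in the $h_i^2$ of lower degree than $D$. Also $\sum_ih_i\partial_iD=N(N-1)D$ by homogeneity. Hence

$$H(\phi D)=(H\phi)D-\phi\sum_i\Big(\frac\alpha{h_i}-bh_i\Big)\partial_iD-\frac\phi2\Delta D=E\,\phi D, \tag{8}$$

with $E=Nb(N+\alpha-\frac12)$.

Let $\Psi$ be $\phi D$ normalized in $L^2(\Omega)$, so that $\Psi^2$ is the density (3). It is bounded, positive in $\Omega$, and zero on the boundary. Along a Brownian path, Itô's formula and Eq. (8) show that $e^{Ex-\int_0^xU}\Psi(h(x))$ is a local martingale until the path leaves $\Omega$. It is bounded for bounded $x$, since $U\ge0$, and it tends to zero at the exit. Taking expectations gives

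$$Q_x\Psi=\Psi,\qquad\text{where } Q_x=e^{Ex}K_x. \tag{9}$$

### C. The large system and the Wishart law

For real $f\in L^2(\Omega)$, expanding the square and using Eq. (9) gives

$$\|f\|^2-\langle f,Q_xf\rangle=\frac12\iint Q_x(h,h')\Psi(h)\Psi(h')\Big[\frac{f(h)}{\Psi(h)}-\frac{f(h')}{\Psi(h')}\Big]^2dh\,dh'. \tag{10}$$

This is strictly positive unless $f$ is a multiple of $\Psi$. So $Q_x=Q_{x/2}^2$ is a nonnegative contraction, and by compactness $Q_1$ has norm $\kappa<1$ on the orthogonal complement of $\Psi$.

Now put $f_h=Q_1(h,\cdot)$. We have $\langle f_h,\Psi\rangle=\Psi(h)$ and $\|f_h\|^2=Q_2(h,h)$. Since $Q_L(h,h)=\langle f_h,Q_{L-2}f_h\rangle$, it follows for $L\ge3$ that

$$0\le e^{EL}K_L(h,h)-\Psi(h)^2\le\kappa^{L-3}\,Q_2(h,h). \tag{11}$$

The function $Q_2(h,h)$ is integrable. Hence $e^{EL}Z_L\to1$, and $P_L\to\Psi^2$ pointwise and in $L^1$. The substitution $\lambda_k=bh_k^2$ completes the proof of Theorem 1. ∎

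**Other values of $\beta$.** A remark in Ref. [3] adds to $U$ the pair potential

$$\gamma(\gamma-1)\sum_{i<j}\big[(h_j-h_i)^{-2}+(h_j+h_i)^{-2}\big],\qquad\gamma=\beta/2.$$

Because $\Delta D=0$, we have $|\nabla\ln D|^2=-\Delta\ln D$, so this potential equals $\Delta(D^\gamma)/(2D^\gamma)$. Thus $\phi D^\gamma$ is an eigenfunction. For $\beta\ge2$ the potential is nonnegative, and the same proof gives Eq. (3) with $D^\beta$ in place of $D^2$. For $0<\beta<2$ it is attractive and takes the same value at $\beta$ and $2-\beta$; we do not treat that range.

## III. CENTER OF MASS

Set $b=1$ and $S=NG_N$. We shall compute

$$\Lambda(r)=\lim_{N\to\infty}N^{-2}\ln\big\langle e^{r\sqrt N\,S}\big\rangle,\qquad r\in\mathbb R, \tag{12}$$

and obtain $\Phi$ as its Legendre transform. The parameter $r$ is minus the Lagrange multiplier $R$ of Ref. [3].

### A. Reduction to two variables

We use the following identity in law, valid for each $N$ (Ref. [10], Theorem 3.4 with $\beta=2$). Let $X_k,Y_k\ge0$ be independent, with $X_k^2$ and $Y_k^2$ Gamma variables of unit scale and shapes $k+\nu$ and $k-1$, so that $Y_1=0$. Let $B$ be the $N\times N$ matrix whose $k$-th column is $X_ke_k+Y_ke_{k-1}$. Then the squared singular values of $B$ follow the law (1).

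Hence $S$ has the law of the trace norm $\|B\|_1=\mathrm{Tr}\sqrt{BB^T}$. Changing one entry of a matrix by $\epsilon$ changes its trace norm by at most $|\epsilon|$.

If $k/N\to t>0$, Stirling's formula shows that $X_k/\sqrt N$ and $Y_k/\sqrt N$ have densities $e^{-NI_t(u)+o(N)}$, locally uniformly in $u>0$, where

$$I_t(u)=u^2-t-t\ln(u^2/t). \tag{13}$$

For $p,q>0$ define

$$m(p,q)=\int_0^{2\pi}|p+qe^{i\theta}|\,\frac{d\theta}{2\pi},\qquad F(p,q)=r\,m(p,q)-I_t(p)-I_t(q), \tag{14}$$

and let $f(t,r)=\max F$. We claim that

$$\Lambda(r)=\int_0^1f(t,r)\,dt. \tag{15}$$

**One ring.** Fix $n\ge3$. A *ring* is an $n\times n$ matrix $C$ with columns $p_ke_k+q_ke_{k-1}$, where $p_k,q_k>0$ and indices are taken modulo $n$. It is *uniform* if $p_k=p$ and $q_k=q$ for all $k$. The function

$$F_n(C)=r\|C\|_1-\sum_k\big[I_t(p_k)+I_t(q_k)\big]$$

attains its maximum at a uniform ring, for the following reasons.

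• If $r\le0$, then $F_n$ is concave and invariant under cyclic shifts of the indices. Averaging $C$ over the shifts cannot decrease it.

• If $r>0$, we average $CC^T$ instead, as in Ref. [13]. The result has diagonal entries $a=\frac1n\sum(p_k^2+q_k^2)$ and neighboring entries $c=\frac1n\sum p_kq_k$. Since $a\ge2c$, it equals $\bar C\bar C^T$ for a uniform ring $\bar C$ with $p^2+q^2=a$ and $pq=c$. The map $A\mapsto\mathrm{Tr}\sqrt A$ is concave on positive semidefinite matrices, so $\|\bar C\|_1\ge\|C\|_1$. The sum of the $I_t$ equals $na-2t\sum\ln(p_kq_k)$ plus a constant, and does not increase, by concavity of the logarithm.

A uniform ring has singular values $|p+q\omega|$ with $\omega^n=1$. Its trace norm is a Riemann sum, within $2\pi q$ of $n\,m(p,q)$.

For $t\le1$ we have $I_t'(u)>3|r|$ whenever $u>1+2|r|$. So all coordinates of the maximizers of $F$, $F_n$ and $F_n\pm2|r|q_1$ are at most $1+2|r|$. It follows that

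$$\max\big(F_n\pm2|r|q_1\big)=n\,f(t,r)+O(1), \tag{16}$$

uniformly in $n$ and $0<t\le1$.

**Cutting $B$ into rings.** Split the columns of $B$ into consecutive blocks of length $n$, allowing the first block to be shorter. In each later block exactly one entry, say $Y_{(j)}$, lies outside the diagonal square. Move it to the bottom row of that square. This turns $B$ into a direct sum of independent matrices $C_j$, all rings except the first. Therefore, with $Y_{(1)}=0$,

$$\sum_jA_j^-\le r\|B\|_1\le\sum_jA_j^+,\qquad A_j^\pm=r\|C_j\|_1\pm2|r|Y_{(j)},$$

and the exponential moments of the two sums factorize.

For the block containing column $\lceil tN\rceil$, Laplace's method in $2n$ variables shows that $N^{-1}\ln\langle e^{\sqrt NA_j^\pm}\rangle$ tends to the maximum in Eq. (16). For fixed $n$ and $r$ these quantities are also bounded uniformly in $j$ and $N$. Indeed, $|A_j^\pm|$ is at most $3|r|$ times the sum of the entries of $C_j$, and every entry $X$ obeys

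$$3|r|\sqrt N\,X\le\tfrac12X^2+\tfrac92r^2N,\qquad\langle e^{X^2/2}\rangle\le2^{N+\nu}.$$

This gives the upper bound, and Jensen's inequality gives the lower one.

We may thus sum over the blocks by dominated convergence. The upper and lower limits in Eq. (12) both equal $\int_0^1f\,dt+O(1/n)$. Letting $n\to\infty$ proves Eq. (15).

### B. The large deviation function

From now on $(p,q)$ denotes a maximizer of $F$ with $p\ge q$. It satisfies

$$r\,p\,\partial_pm=2(p^2-t),\qquad r\,q\,\partial_qm=2(q^2-t). \tag{17}$$

Since $m$ is homogeneous of degree one, adding these equations gives

$$r\,m=2(p^2+q^2)-4t. \tag{18}$$

We show that the maximizer is unique and that, with a dot denoting $\partial_t$,

$$p\dot p+t\,\dot q/q=1,\qquad q\dot q+t\,\dot p/p=1. \tag{19}$$

#### 1. Case $r\le0$ ($s\le\mu$)

Here $F$ is strictly concave and symmetric, so $p=q$. As $m(p,p)=4p/\pi$, Eq. (18) shows that $p=q=z$, the positive root of

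$$z-t/z=r/\pi. \tag{20}$$

Differentiating in $t$ gives Eq. (19).

#### 2. Case $r>0$ ($s>\mu$)

In the variables $a=p^2+q^2$ and $c=pq$, with $a\ge2c>0$,

$$F=r\int_0^{2\pi}\sqrt{a+2c\cos\theta}\;\frac{d\theta}{2\pi}-a+2t\ln c+\text{const}.$$

The Hessian is negative definite for $a>2c$, and $\partial_aF\to+\infty$ as $a$ decreases to $2c$. So the maximizer is unique and has $p>q$. This is the Peierls instability: for every $r>0$ the entries of the optimal ring alternate between two different values.

By the implicit function theorem, $p$ and $q$ are analytic in $(t,r)$. The condition $\partial_aF=0$ is the gap equation

$$r\,w=2,\qquad w=\int_0^{2\pi}\frac1{|p+qe^{i\theta}|}\,\frac{d\theta}{2\pi}. \tag{21}$$

To get Eq. (19), view $m$ as a radial function of a point at distance $p$ from the origin of the plane. The planar Laplacian of $|\zeta|$ is $1/|\zeta|$, so $(p\partial_p)^2m=p^2w$. Homogeneity gives $(p\partial_p+q\partial_q)\,p\partial_pm=p\partial_pm$. At the maximizer, Eqs. (17) and (21) then yield

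$$r\,(p\partial_p)^2m=2p^2,\qquad r\,(q\partial_q)(p\partial_p)m=-2t.$$

The $t$-derivative of the first equation in (17) is therefore $2p\dot p-2t\dot q/q=4p\dot p-2$. This is the first equation in (19), and the second follows by symmetry. (Compare Proposition 7 of Ref. [11] for polynomial potentials.)

#### 3. Closed form

Being unique, the maximizer is continuous in $(t,r)$. Hence $\partial_rf=m$, and $\Lambda$ is continuously differentiable, with $\Lambda'=\int_0^1m\,dt$. This integral can be done exactly, because Eq. (19) gives

$$\frac{d}{dt}\big[p^2q^2+t(p^2+q^2)\big]=2q^2\Big(p\dot p+\frac{t\dot q}q\Big)+2p^2\Big(q\dot q+\frac{t\dot p}p\Big)+p^2+q^2=3(p^2+q^2).$$

The bracket on the left vanishes as $t\to0$. Indeed, $(p,q)$ is bounded and can accumulate only at maximizers of $rm-p^2-q^2$. For $r\le0$ the only one is the origin. For $r>0$ they have $pq=0$, since $m\le\sqrt{p^2+q^2}$ with equality only in that case.

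Integrating Eq. (18) over $t$, we obtain

$$r\Lambda'(r)=\tfrac23\,\big(p^2q^2+p^2+q^2-3\big). \tag{22}$$

Here and below, $p$, $q$, $m$ and $z$ are evaluated at $t=1$. In particular $\Lambda$ is analytic for $r\ne0$.

Next, the scaling $f(t,r)=tf(1,r/\sqrt t)$ gives $\int_0^Tf\,dt=T^2\Lambda(r/\sqrt T)$. Differentiating at $T=1$ and using Eq. (18),

$$2\Lambda-\tfrac12r\Lambda'=f(1,r)=p^2+q^2-2+2\ln(pq). \tag{23}$$

The $r$-derivative of the first equality is $3\Lambda'-r\Lambda''=2m$. With Eqs. (18) and (22) this becomes

$$\Lambda''(r)=\frac{2(p^2-1)(q^2-1)}{r^2},\qquad r\ne0. \tag{24}$$

By Eq. (17), this equals $\frac12pq\,\partial_pm\,\partial_qm$. It is positive, because $m$ is even and strictly convex in each variable.

For $r\le0$, Eqs. (20) and (22) give $\Lambda'=\sigma$, where we define, for *all* real $r$,

$$\sigma(r)=\frac{2z(z^2+3)}{3\pi},\qquad\text{so that}\qquad\sigma'(r)=\frac{2(z^2-1)^2}{r^2}=\frac{2z^2}{\pi^2}. \tag{25}$$

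Thus $\Lambda'(0)=\mu$, and $\Lambda'\to0$ as $r\to-\infty$.

As $r\to+\infty$ we have $\Lambda=r^2/4+O(\ln r)$. For the lower bound, test $F$ at $(r/2,\sqrt t)$ and use $m\ge p$. For the upper bound, use $m\le\sqrt{p^2+q^2}$ and $p,q\le1+2r$. So $\Lambda'$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$.

Let $\Phi(s)=\sup_r[rs-\Lambda(r)]$. Then $\Phi'$ is the inverse function of $\Lambda'$, and $\Phi(\mu)=0$. At $s=\Lambda'(r)$, Eqs. (22) and (23) give

$$\Phi(s)=\frac{p^2q^2-1}{2}-\ln(pq). \tag{26}$$

Equations (22) and (26) describe $\Phi$ on both sides of the transition. For $p=q=z$ they reduce to Eq. (5), and the two tails in part (a) follow from Eq. (5) and from $\Lambda\sim r^2/4$.

Since the limit (12) is finite and differentiable on all of $\mathbb R$, the Gärtner–Ellis theorem (Ref. [14], Theorem 2.3.6) shows that $G_N/\sqrt N$ satisfies a large deviation principle with speed $N^2$ and rate $\Phi$. Appendix A turns this into Eq. (4).

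### C. Non-analyticity: limit $s\to\mu^+$ ($r\to0^+$)

**The gap.** Put $\ell=p+q$ and $\delta=(p-q)^2$. By continuity, $\ell\to2$ and $\delta\to0$. From

$$|p+qe^{i\theta}|^2=\ell^2\cos^2(\theta/2)+\delta\sin^2(\theta/2)$$

we get

$$0\le|p+qe^{i\theta}|-\ell\,|\cos(\theta/2)|\le\frac{\delta}{|p+qe^{i\theta}|}.$$

Average over $\theta$ and multiply by $r$. Since $rw=2$ and $rm=\ell^2+\delta-4$, the result is $|\ell^2-2r\ell/\pi-4|\le\delta$. This quadratic has roots $2z$ and $-2/z$, so

$$\ell=2z+O(\delta),\qquad pq=\tfrac14(\ell^2-\delta)=z^2+O(\delta). \tag{27}$$

We need one classical estimate (Ref. [15], Sec. 19.12):

$$\int_0^{\pi/2}\frac{d\theta}{\sqrt{\cos^2\theta+k^2\sin^2\theta}}=\ln\frac4k+o(1)\qquad(k\to0^+).$$

It turns the gap equation (21) into $\ln(4\ell/\sqrt\delta)=\pi\ell/r+o(1)$. In particular $\delta=o(r)$, so $\ell=2+r/\pi+o(r)$ by Eqs. (20) and (27). Therefore

$$\delta\sim64\,e^{-2}\,e^{-4\pi/r}. \tag{28}$$

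**The singularity.** Equation (24) can be written $\Lambda''=2[(pq-1)^2-\delta]/r^2$. Subtract Eq. (25), and use Eq. (27) together with $z^2-1=O(r)$:

$$g(r):=\Lambda''(r)-\sigma'(r)\sim-\frac{2\delta}{r^2}\sim-\frac{128\,e^{-2}}{r^2}\,e^{-4\pi/r}. \tag{29}$$

Integration from $0$ gives $\sigma-\Lambda'\sim(32/\pi)\,e^{-2}e^{-4\pi/r}$.

Differentiating Eq. (5) shows that $(\Phi^-)'$ is the inverse function of $\sigma$, just as $\Phi'$ is the inverse of $\Lambda'$. Since $\sigma'(0)=2/\pi^2$, the mean value theorem gives, at $s=\mu+\epsilon=\Lambda'(r)$,

$$\Phi'(s)-(\Phi^-)'(s)\sim16\pi\,e^{-2}\,e^{-4\pi/r}.$$

By Eq. (25), $\epsilon=2r/\pi^2+r^2/\pi^3+O(r^3)$, so that $4\pi/r=8/(\pi\epsilon)+2+o(1)$. The difference of slopes is thus asymptotic to $16\pi e^{-4}e^{-8/(\pi\epsilon)}$. One more integration gives Eq. (6) and proves part (c).

**Smoothness.** By scaling, $r\partial_rp=p-2\dot p$ at $t=1$. By Eq. (19), $\dot p=p(q^2-1)/(p^2q^2-1)$, and likewise for $q$. Hence every derivative of $\Lambda''$ is a polynomial in $p$, $q$, $1/r$ and $1/(p^2q^2-1)$. As $p^2q^2-1\sim2r/\pi$, each derivative of $g$ is bounded by some power of $1/r$.

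On the other hand, $g$ is smaller than every power of $r$. Taylor's formula gives

$$|g'(r)|\le\frac2\eta\sup_{[r,r+\eta]}|g|+\eta\sup_{[r,r+\eta]}|g''|.$$

Choosing $\eta=r^j$ with $j$ arbitrarily large shows that $g'$ is also smaller than every power of $r$. By induction, so are all derivatives of $g$.

Thus $\Lambda$ is infinitely differentiable on $\mathbb R$, with $\Lambda''>0$ and $\Lambda''(0)=2/\pi^2$. Inverting $\Lambda'$ proves part (b). Together with the appendices, this completes the proof of Theorem 2. ∎

**Comparison with Ref. [3].** That paper expands both the energy and $s$ in a small parameter $\xi$, with coefficients depending on $X=\ln2-\frac14\ln\xi$. Its prefactor retains the order-$\xi$ term of the energy alone. To compare the two branches at the same $s$, one must subtract $\Phi'(s)$ times the order-$\xi$ term of $s$. With the expansions printed there, the leading terms then cancel and leave $\xi/[2(X-1)^2]$, in agreement with Eq. (6).

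## IV. CONCLUSION

The Wishart law for the interfaces follows from one positive eigenfunction. The large deviations of their center of mass follow from the two-variable function (14), whose maximizer is symmetric for $r\le0$ and dimerized for $r>0$. The essential singularity is the exponentially small Peierls gap (28), carried to the rate function by the exact identity (24). It would be interesting to find a similar description of the infinite-order transitions of truncated linear statistics [5].

## APPENDIX A: FROM PROBABILITIES TO THE DENSITY

The density (3) is log-concave on the convex set $\Omega$, since $h_j^2-h_i^2=(h_j-h_i)(h_j+h_i)$. By Prékopa's theorem [16], a nonzero linear function of a random vector with a log-concave density again has a log-concave density. So the density of $G_N/\sqrt N$ is $e^{-N^2\Phi_N}$, with $\Phi_N$ convex and finite on $(0,\infty)$.

Let $J\subset(0,\infty)$ be a compact interval of positive length. By the mean value theorem, its probability is $|J|\,e^{-N^2\Phi_N(s_N)}$ for some $s_N\in J$. The large deviation principle and the continuity of $\Phi$ give $\Phi_N(s_N)\to\min_J\Phi$.

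Apply this to $[s-\eta,s]$, $[s,s+\eta]$ and $[s+2\eta,s+3\eta]$, and call the resulting points $s_1,s_2,s_3$. By convexity,

$$\Phi_N(s_2)-|\Phi_N(s_3)-\Phi_N(s_2)|\le\Phi_N(s)\le\max\{\Phi_N(s_1),\Phi_N(s_2)\}.$$

Letting $N\to\infty$ and then $\eta\to0$ gives $\Phi_N(s)\to\Phi(s)$, which is Eq. (4).

## APPENDIX B: MEAN AND VARIANCE

Let $M_N$ and $V_N$ be the mean and variance of $S$. The functions converging in Eq. (12) are convex and their limit is differentiable, so their derivatives at $0$ converge. Thus $M_N\sim\mu N^{3/2}$.

For the variance we use the classical Toda equation. The integral of $e^{-b\sum\lambda_k+r\sum\sqrt{\lambda_k}}\prod\lambda_k^\nu\prod_{i<j}(\lambda_i-\lambda_j)^2$ over ordered positive $\lambda_k$ is the Hankel determinant

$$\tau_N=\det\Big[\int_0^\infty\lambda^{i+j+\nu}e^{-b\lambda+r\sqrt\lambda}\,d\lambda\Big]_{0\le i,j<N}.$$

The Desnanot–Jacobi identity gives $\partial_b^2\ln\tau_N=\tau_{N+1}\tau_{N-1}/\tau_N^2$. By scaling, with $d_N=N(N+\nu)$,

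$$\ln\tau_N=\text{const}-d_N\ln b+M_N\frac r{\sqrt b}+V_N\frac{r^2}{2b}+O(r^3).$$

Write $\nabla^2u_N=u_{N+1}-2u_N+u_{N-1}$. Comparing the orders $1$, $r$ and $r^2$ at $b=1$ yields

$$\tfrac34M_N=d_N\nabla^2M_N,\qquad2V_N=d_N\big[\nabla^2V_N+(\nabla^2M_N)^2\big].$$

Hence the operator $\mathcal Du_N=d_N\nabla^2u_N-2u_N$ satisfies

$$\mathcal DV_N=-\frac{9M_N^2}{16\,d_N}=-\frac{4N}{\pi^2}+o(N),\qquad\mathcal DN=-2N,\qquad\mathcal Dd_N=0.$$

We also have $V_N\le2N$. Indeed, a function that is 1-Lipschitz in each of several independent variables has variance at most the sum of their variances, by the Efron–Stein inequality [17]. An entry $X$ of $B$ with Gamma shape $\gamma>0$ has $\mathrm{Var}\,X\le\langle(X^2-\gamma)^2\rangle/\gamma=1$.

Now fix $\epsilon,\eta>0$ and put

$$u_N=\pm\big(V_N-2N/\pi^2\big)-\epsilon N-\eta\,d_N.$$

Then $u_N\to-\infty$, and $\mathcal Du_N>0$ for $N\ge N_0$, where $N_0\ge2$ depends on $\epsilon$ but not on $\eta$. A positive maximum of $u_N$ at some $N\ge N_0$ would force $\mathcal Du_N<0$ there. So $u_N$ is bounded above by a constant independent of $\eta$. Letting $\eta\to0$ gives $|V_N-2N/\pi^2|\le\epsilon N+C(\epsilon)$. Thus $V_N\sim2N/\pi^2$, which proves part (d).
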